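# Gromov Wasserstein on point clouds: the absolute loss is the threshold for approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**
Sampling makes an iteration of a Gromov Wasserstein (GW) solver equally cheap for every loss, but only leads to stationary points. We ask for which losses $|s-t|^p$ the global optimum can be approximated with a relative error, on point clouds of fixed dimension and polynomial spread with their actual Euclidean distances. The answer changes at the absolute loss. For every $p<1$, a recursive sampling algorithm finds a $(1+\varepsilon)$-optimal plan in quasi-polynomial time, even if the second space is arbitrary. For $p=1$, a polylogarithmic factor is achievable in quasi-polynomial time, while some constant factor is NP-hard in dimension three. For every $p>1$, including the usual square loss, almost polynomial factors are hard in dimension four. The robust, non-convex losses are thus the easiest ones to optimize globally.

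**Keywords** Optimal transport · Gromov Wasserstein · Approximation schemes · Hardness of approximation

## 1 Introduction

The Gromov Wasserstein distance (GW) (Mémoli, 2011) compares two distributions that do not share a space. It looks for the transport plan that distorts pairwise distances the least, as measured by a loss. Most solvers use the square loss, whose gradient is cheap (Peyré et al., 2016). Kerdoncuff et al. (2021) removed this restriction. Their algorithm, SaGroW, estimates the gradient from a few matched pairs, or *anchors*, and they run it with the losses $|s-t|^p$ for $p$ between $0.5$ and $3$.

The guarantees of SaGroW concern stationary points. They leave open which losses allow the distance itself to be computed. For two low-dimensional clouds, an additive error relative to the diameter is obtained by rounding to a grid. This says nothing about nearly isometric shapes, so the meaningful target is a *relative* error.

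In this paper, we answer this question for clouds of $N$ points in fixed dimension. The spread $\Delta$ of a cloud is the ratio of its largest to its smallest distance. In the table, the algorithms are quasi-polynomial in $N\Delta$ and the hard instances have polynomial spread.

| Loss | Achievable factor | Hard factor |
|---|---|---|
| $0<p<1$ | $1+\varepsilon$ (Theorem 1) | – |
| $p=1$ | $O(\log^4\Delta)$ (Theorem 2) | some constant, in $\mathbb R^3$ (Theorem 3) |
| $p>1$ | – | $2^{(\log N)^{1-\gamma}}$, in $\mathbb R^4$ (Theorem 3) |

Our main result is the first line. It assumes neither genericity nor a noise model. The difficulty is that few anchors cannot describe an optimal plan: a nearly flat cloud may contain many small clusters that can be flipped independently, and the marginal constraints tie all these choices together.

Two facts overcome this. First, when $p\le 1$, a well-chosen hyperplane cuts the cloud so that few anchors capture all the interactions across the cut. Second, when $p<1$, one long move is much cheaper than a chain of short ones, so the marginals of the two sides can be fixed in advance almost for free. The second fact fails for $p\ge1$, and chains of short moves are what our hard instances are made of.

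Section 2 sets the notation and Sect. 3 reviews earlier work. Section 4 presents the algorithms and Sect. 5 the hardness results. Complete proofs are in the appendices.

## 2 Background on GW

Let $X$ be a finite set with an arbitrary symmetric real matrix $C$, and let $Y\subset\mathbb R^d$ be finite. Both have at most $N$ points and carry positive probability vectors $a$ and $b$. After scaling, the distances between distinct points of $Y$ lie in $[1,\Delta]$, with $\Delta\ge2$. The dimension $d$ and the rational exponent $p>0$ are fixed. Running times count arithmetic operations, comparisons and powers of reals at unit cost.

**Gromov Wasserstein distance** An *edge* is a pair $e=(x,y)$. A *plan* is any nonnegative matrix $T$ on the edges, with marginals $T_X$ and $T_Y$. The set $\Pi_{ab}$ contains the plans with marginals $a,b$. For $e'=(x',z)$, put
$$L(e,e')=\big|C(x,x')-\|y-z\|\big|^p,\qquad \Lambda_V(e)=\sum_{e'}L(e,e')V(e'),\qquad \mathcal E(U,V)=\langle\Lambda_V,U\rangle .$$
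We write $\mathcal E(T)=\mathcal E(T,T)$ and $GW_p=\min_{T\in\Pi_{ab}}\mathcal E(T)$.

**Moving a point** Define
$$f_{yy'}(z)=\|y-z\|-\|y'-z\|,\qquad \ell_{yy'}(z)=\|y-z\|^2-\|y'-z\|^2 .$$
The function $\ell_{yy'}$ is affine. For a measure $\omega$ and $p\le1$, the quantity $\rho_\omega(y,y')=\sum_z\omega(z)|f_{yy'}(z)|^p$ is a pseudometric. For a plan $V$, we write $\rho_V$ for $\rho_{V_Y}$. Subadditivity of $t^p$ gives
$$|\Lambda_V(x,y)-\Lambda_V(x,y')|\le\rho_V(y,y')\le\Lambda_V(x,y)+\Lambda_V(x,y').\tag{1}$$

*Gluing* two plans $T,T'$ with $T_X=T'_X$ gives the triple $(x,y,y')$ the mass $T(x,y)T'(x,y')/T_X(x)$. For $p\le1$, $T,T'\in\Pi_{ab}$ and $V_Y\ge b$, moving the two ends of each pair one after the other gives
$$\mathcal E(T')\le\mathcal E(T)+2\int\rho_b(y,y')\le\mathcal E(T)+2\langle\Lambda_V,T+T'\rangle,\tag{2}$$
where the integral is over the gluing. This holds whatever the common mass of $a$ and $b$.

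## 3 Approaches to solve GW

**Local solvers** Entropic GW (Peyré et al., 2016) and SaGroW repeatedly solve a linear transport problem whose cost is $\Lambda_T$ or a sample of it. They do not bound the ratio to the global optimum.

**Global solvers** With the square loss and *squared* Euclidean distances, the objective has low rank. This is used by Ryner et al. (2023) and Zhang et al. (2024). Actual distance matrices do not have low rank. For general quadratic assignment, Arora et al. (2002) enumerate all small samples of the optimum and get an additive error in quasi-polynomial time. Dahan et al. (2026) make this polynomial for bounded VC dimension. Anderson et al. (2025) obtain an additive error for multidimensional scaling, where the cloud is free to move. We know of no published relative-error guarantee for the problem of Sect. 2.

**Hardness** Breitung et al. (2026) prove that GW is NP-hard on graph metrics for $p\ge1$, and Soh (2026) gives another proof for $p=2$. These instances are not of fixed dimension. Papadimitriou and Safra (2005) prove hardness in $\mathbb R^3$ for a different objective, the worst multiplicative distortion.

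**Borrowed tools** Besides exhaustive sampling and the sampled cost matrices of SaGroW, we use sensitivity sampling (Langberg & Schulman, 2010), random dissections (Arora, 1998), region growing (Leighton & Rao, 1999), and the gradual replacement of an optimal solution (Goldreich et al., 1998). That concave costs favor long moves is classical (Gangbo & McCann, 1996).

## 4 Global GW optimization

Throughout this section, $p\le1$.

### 4.1 Cuts and anchors

Set $\sigma=12(d+1)\sqrt d\,(1+\ln\Delta)$. For a measure $b$ whose support has diameter $D>0$, define on this support
$$g_{yy'}=|\ell_{yy'}|/(2D)\le|f_{yy'}|,\qquad \rho^\circ(y,y')=\sum_z b(z)\,g_{yy'}(z)^p\le\rho_b(y,y').$$
Note that $\rho^\circ$ is a pseudometric.

**Lemma 1 (Cut)** *One can compute in polynomial time a partition $(Y_1,Y_2)$ of the support of $b$, and positive weights $s$ on this support with $\sum_z b(z)s(z)\le\sigma$, such that for all $y,y',z$ in the support:*

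- *$g_{yy'}(z)^p\le s(z)\rho^\circ(y,y')$;*
- *$|f_{yy'}(z)|^p\le s(z)\rho^\circ(y,y')$, unless $y,y',z$ all lie on the same side.*

*After $h=O(d\log(d\Delta))$ nested cuts, at most one point remains.*

**Lemma 2 (Anchors)** *Let $s>0$ on the support of $b$, with $\sum bs\le\sigma'$, and let $0<\delta\le1/2$. There is an explicit list $\mathcal A$ of at most $(N^2+1)^M$ plans, where $M=\lceil8\sigma'^2\delta^{-2}\ln(13N^3/\delta)\rceil$, with the following property. Let $T,V$ be plans with $V_Y\le2b$, and put*
$$R(y,y')=\max\{|f_{yy'}(z)|^p/s(z):V_Y(z)>0\}.$$
*Then some $\hat V\in\mathcal A$ satisfies, for all $x,y,y'$,*
$$\mathcal E(T,\hat V)\le(1+\delta)\,\mathcal E(T,V),\tag{3}$$
$$|\rho_{\hat V}-\rho_V|(y,y')\le\delta R(y,y'),\qquad|\Lambda_{\hat V-V}(x,y)-\Lambda_{\hat V-V}(x,y')|\le\delta R(y,y').\tag{4}$$
*If $s$ dominates the weights of Lemma 1 for a given measure $b'\le V_Y$, we may also require that the pseudometric $\rho^\circ$ of $b'$ satisfies*
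$$\rho^\circ\le2\rho_{\hat V}.\tag{5}$$

We call $\hat V$ a *sample of $V$ for $T$*. The list does not depend on $V$, so an algorithm can try a sample of a plan that it does not know. Both lemmas are proved in Appendix A.1.

### 4.2 Recursive Sampled Gromov Wasserstein

Fix $p<1$ and $0<\varepsilon\le1/2$. A recursive call receives two marginals $a,b$ of equal mass and a *background* plan $W$, which stands for the rest of the solution. Its objective on $\Pi_{ab}$ is
$$F_W(T)=2\mathcal E(T,W)+\mathcal E(T)=\mathcal E(W+T)-\mathcal E(W).$$
With $c_0$ a large absolute constant, the parameters are
$$K=20(d+1),\qquad K_1=44K,\qquad\eta=\frac{\varepsilon}{144K_1},\qquad\Gamma=\max(1/\eta,\,4^{p/(1-p)}),$$
$$S=\lceil(c_0h/\varepsilon)^2\rceil,\qquad J=1+\lceil\log_{1+\eta}(S+1)\rceil,\qquad\delta=\Gamma^{-2J}/8,\qquad\alpha_k=(1+\varepsilon)\Big(1+\frac{\varepsilon}{2h}\Big)^k .$$
We have $\delta\le1/S$, and $\alpha_k\le1+2\varepsilon\le2$ for $k\le h$.

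A call first cuts the support of $b$. It then solves $S$ linear transport problems to decide which mass is frozen and which is passed on to each side. One such problem is specified by a plan $\hat V\in\mathcal A$, a threshold $\lambda\in\{\Gamma^{-1},\dots,\Gamma^{-J}\}$ and a number $\alpha$, as follows.

Let $\hat c=\Lambda_{W+\hat V}$ and $\hat\rho=\rho_{W+\hat V}$. The *home* $y_x$ of $x$ minimizes $\hat c(x,\cdot)$ on the support of $b$. Put
$$r(x,y)=\hat\rho(y_x,y),\qquad\theta(y)=\lambda\min\{\hat\rho(y,y''):y''\text{ on the other side than }y\},\qquad\theta_x=\theta(y_x).$$
An edge $e=(x,y)$ is *near* if $r(e)<\theta_x$, and *far* otherwise. Its penalty and its cost are
$$\pi(e)=\begin{cases}\theta_x\,(r(e)/\theta_x)^{1/p}&e\text{ near},\\ \theta_x+\lambda r(e)&e\text{ far},\end{cases}\qquad\chi(e)=K_1\pi(e)+\mathbf 1_{e\text{ far}}\Big[\alpha\big(\hat c(e)-\hat c(x,y_x)\big)-\frac\varepsilon4r(e)\Big].$$

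**Algorithm 1** $\mathrm{Rec}(a,b,W,k)$

1. If $b$ is supported on at most one point, return the only plan of $\Pi_{ab}$.
2. Compute the cut $(Y_1,Y_2)$ of $b$ and the list $\mathcal A$ for its weights. Set $\alpha=\alpha_{k-1}$.
3. For every choice of $(\hat V_j,\lambda_j)_{0\le j<S}$ and of $\hat V',\hat V''\in\mathcal A$:
   - (a) For each $j$, minimize $\langle\chi_j,\cdot\rangle$ on $\Pi_{ab}$. Split the solution into its far part $H'_j$ and its near part $Q'_j$.
   - (b) Freeze $\bar H=\frac1S\sum_jH'_j$. Let $(a_i,b_i)$ be the marginals of $\frac1S\sum_jQ'_j$ restricted to $X\times Y_i$.
   - (c) Set $A_1=\mathrm{Rec}(a_1,b_1,\,W+\bar H+\hat V'+2\delta\hat V'',\,k-1)$.
   - (d) Set $A_2=\mathrm{Rec}(a_2,b_2,\,W+\bar H+A_1,\,k-1)$.
4. Return the candidate $\bar H+A_1+A_2$ with the smallest value of $F_W$.

Every candidate lies in $\Pi_{ab}$, whatever the choices in line 3.

### 4.3 Approximation analysis

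**Theorem 1** *Let $0<p<1$ and $0<\varepsilon\le1/2$. For every symmetric $C$, every $Y\subset\mathbb R^d$ and all weights $a,b$, the plan $A=\mathrm{Rec}(a,b,0,h)$ satisfies*
$$\mathcal E(A)\le(1+2\varepsilon)^2\,GW_p .$$
*The algorithm is deterministic and runs in time $\exp\big(O((\log N\Delta)^{c})\big)$, where the constants depend only on $d,p,\varepsilon$.*

*Proof* Appendix A.2 shows by induction that every call satisfies
$$F_W(\mathrm{Rec}(a,b,W,k))\le F_W(\alpha_kT)\qquad\text{for all }T\in\Pi_{ab}.\tag{6}$$
Taking $W=0$ and $T$ optimal gives the guarantee. A call has at most $2|\mathcal A|^2(J|\mathcal A|)^S$ children, and the depth is at most $h$. Since $1/\delta$ is polynomial in $S$, the numbers $h,S,M$ are polynomial in $\log N\Delta$. □

Inequality (6) explains why the errors do not add up over the levels. The mass that is still undecided is counted with weight about $1+\varepsilon$, and frozen mass with weight $1$. The difference pays for repairing the marginals, and each unit of mass is frozen only once.

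### 4.4 Particular case: the absolute loss

When $p=1$, the penalty of a near edge is no longer negligible, and Algorithm 1 could lose a constant factor at every level. We use a variant whose anchors always describe the same optimal plan.

Build one tree of cells by applying Lemma 1 recursively to the restrictions of $b$. Let $s_B$ (extended by zero) and $\rho^\circ_B$ be the objects of an internal cell $B$. Let $\mathcal A_B$ be the list of Lemma 2 for the weights $\sum_{B'\supseteq B}s_{B'}$, with $\sigma'=h\sigma$ and $\delta=1/(40h)$.

The call at $B$ receives marginals $(a_B,b_B)$ and a matrix $\varphi_B$, which is zero at the root. Its objective is $G_B(A)=\mathcal E(A)+\langle\varphi_B,A\rangle$. At a leaf, the plan is forced. Otherwise, the call does the following for each $\hat V\in\mathcal A_B$:

1. Find an optimal transport plan $T'_B$ from $a_B$ to $b_B$ for the cost $\hat c_B=\Lambda_{\hat V}$. Let $y^B_x$ minimize $\hat c_B(x,\cdot)$ on $B$.
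2. Freeze the part $H_B$ of $T'_B$ on the edges $(x,y)$ for which the cut separates $y$ from $y_x^B$. The rest of $T'_B$ gives the marginals of the two children.
3. Call both children with the matrix $\varphi_B+2\Lambda_{H_B}+4\sigma q_B$, where $q_B(x,y)=\sum_{B'\supseteq B}\rho^\circ_{B'}(y,y_x^{B'})$. Let $A_1,A_2$ be their outputs.

It returns the candidate $H_B+A_1+A_2$ with the smallest value of $G_B$.

**Theorem 2** *For $p=1$, every symmetric $C$ and every $Y\subset\mathbb R^d$, this algorithm returns $A\in\Pi_{ab}$ with $\mathcal E(A)=O(\log^4\Delta)\,GW_1$, in time $\exp\big((\log N\Delta)^{O(1)}\big)$. The constants depend only on $d$.*

*Proof* The running time is counted as in Theorem 1. The guarantee is proved in Appendix A.3. □

## 5 Hard instances

In this section, both spaces are weighted point clouds with Euclidean distances and spread polynomial in $N$.

**Theorem 3**

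*(i) There is $\varepsilon_1>0$ such that approximating $GW_1$ in $\mathbb R^3$ within a factor $1+\varepsilon_1$ is NP-hard.*

*(ii) Let $p>1$ and $\gamma>0$. Approximating $GW_p$ in $\mathbb R^4$ within any constant factor is NP-hard. No quasi-polynomial algorithm achieves the factor $2^{(\log N)^{1-\gamma}}$, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{\mathrm{polylog}\,n})$.*

The proof, in Appendix B, encodes a system of linear equations over the integers. Each variable is a small circle that can turn by an integer number of steps. A turn shifts long chains of points, and conservation of mass along the chains expresses the equations. An equation can be violated by making a few long moves instead of many short ones. This costs a constant factor for $p=1$, and is prohibitive for $p>1$.

## 6 Conclusion

The loss does not affect the cost of a sampled iteration, but it decides how well GW can be approximated. Concave power losses admit an approximation scheme, the absolute loss admits a polylogarithmic approximation but no scheme, and strictly convex power losses are as hard to approximate as the decoding of linear codes.

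These are worst-case results, and the exhaustive search makes our algorithms impractical as they stand. We leave open whether the scheme can be made polynomial and independent of the spread, whether a constant factor is achievable for $p=1$, and whether hardness persists in the plane.

## Appendix A: Global GW optimization

### A.1: Necessary intermediate results

**Lemma 3** *Let $\|u\|^p=\sum_z\omega(z)|u(z)|^p$, and let $\mathcal G$ be a finite family of affine functions on $\mathbb R^d$. There is a function $\tau$ with $\sum\omega\tau\le d+1$ such that $|u|^p\le\tau\|u\|^p$ on the support of $\omega$, for all $u\in\mathcal G$. Moreover, $\|\sum_ku_k\|^p\le(d+1)(\sum_k\|u_k\|)^p$ for $u_k\in\mathcal G$.*

*Proof* This is Auerbach's argument. Restrict the functions to the support of $\omega$ and normalize the nonzero ones. Among these, pick a basis $(v_i)$ of their span with the largest absolute determinant. It has at most $d+1$ elements. By Cramer's rule, the coordinates of each $u\in\mathcal G$ are at most $\|u\|$ in absolute value. Both claims follow by subadditivity, with $\tau=\sum_i|v_i|^p$. □

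*Proof of Lemma 1* Take $\tau$ from Lemma 3 for $b$ and the functions $\ell_{yy'}$. It is positive, because $\ell_{zy}(z)\neq0$ for $y\ne z$. Let $t$ be the longest side of the bounding box of the support. Cut this side at a uniformly random position in its middle third.

Let $u(z)$ be the distance from $z$ to the nearest point on the other side, and put $s(z)=2D\tau(z)/u(z)\ge\tau(z)$. The first inequality is immediate. If $y,y',z$ are not on one side, then $\|y-z\|+\|y'-z\|\ge u(z)$. Thus $|f_{yy'}(z)|\le2Dg_{yy'}(z)/u(z)$, which gives the second inequality.

The number $u(z)$ is at least $1$, and at least the distance from $z$ to the hyperplane. Hence $\mathbb E[1/u(z)]\le6(1+\ln\Delta)/t$. As $D\le\sqrt d\,t$, we get $\mathbb E\sum bs\le\sigma$. There are fewer than $N$ possible partitions, and we keep the best one. Finally, $d$ nested cuts multiply the longest side by at most $2/3$, which bounds the depth. □

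*Proof of Lemma 2* Draw an edge $e=(x',z)$ with probability $V(e)s(z)/(2\sigma')$, and nothing with the remaining probability. Give the drawn edge the mass $2\sigma'/s(z)$. Let $\hat V$ be the average of $M$ independent draws, so that $\mathbb E\hat V=V$. Let $\mathcal A$ list the averages of all sequences of $M$ weighted edges or empty draws.

By Markov's inequality, (3) holds with probability at least $\delta/2$. By Hoeffding's inequality, a function $u$ on the edges satisfies
$$|\langle u,\hat V-V\rangle|\le\delta\max_{\operatorname{supp}V}|u|/s$$
except with probability $2e^{-M\delta^2/(8\sigma'^2)}$. Apply this to the functions $|f_{yy'}|^p$ and $L((x,y),\cdot)-L((x,y'),\cdot)$, and to the functions $g_{yy'}^p$ of $b'$, extended by zero. There are at most $3N^3$ of them, so the total failure probability is below $\delta/2$. The first two families give (4). The third gives $\rho_{\hat V}\ge(1-\delta)\rho^\circ$, hence (5). □

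The next lemma says that long moves are cheap, with a constant that does not depend on the measure.

**Lemma 4 (Chains)** *For every finitely supported measure $\omega$ and all $y_0,\dots,y_n\in\mathbb R^d$,*
$$\rho_\omega(y_0,y_n)\le K\Big(\sum_{i=1}^n\rho_\omega(y_{i-1},y_i)^{1/p}\Big)^p,\qquad K=20(d+1).$$

*Proof* Let $D=\max_i\|y_i-y_0\|$, which we may assume positive. Put
$$\|u\|^p=\sum_z\omega(z)\,|u(z)|^p\,(\|z-y_0\|+D)^{-p}.$$
For two points $y,y'$ of the chain, $\|y-z\|+\|y'-z\|\le2(\|z-y_0\|+D)$. Hence $\|\ell_{yy'}\|\le2\rho_\omega(y,y')^{1/p}$.

If $\|y-y'\|\ge D/2$, we also have $\|z-y_0\|+D\le5(\|y-z\|+\|y'-z\|)$, so $\rho_\omega(y,y')\le5\|\ell_{yy'}\|^p$. The functions $\ell$ add up along the chain. Lemma 3 therefore bounds $\rho_\omega(y,y')$, for such a pair, by half of the claimed right-hand side.

If $\|y_0-y_n\|\ge D/2$, we are done. Otherwise, the point attaining $D$ is at distance at least $D/2$ from both ends, and we use the triangle inequality. □

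### A.2: Proof of Theorem 1

We prove (6) by induction on $k$. It is trivial when the plan is forced. Otherwise, fix $T\in\Pi_{ab}$ and $\alpha=\alpha_{k-1}\in[1+\varepsilon,2]$. All the points $y$ below belong to the support of $b$.

**Lemma 5 (One transport step)** *Let $b\le V_Y\le2b$ and $c=\Lambda_{W+V}$. For some choice of $(\hat V,\lambda)$, the solution $T'=H'+Q'$ of line 3(a) has the following property. There is a plan $Q''$, with the same marginals as $Q'$ on each of $X\times Y_1$ and $X\times Y_2$, such that*
$$\langle c,H'+\alpha Q''\rangle\le(\alpha+1/S)\langle c,T\rangle .$$

*Proof* Let $\hat V$ be a sample of $V$ for $T$, with $b'=b$ in (5). Write $\rho=\rho_{W+V}$. Once $\lambda$ is chosen, split $T=H+Q$ into its far and near parts.

*Step 1: choice of the threshold.* By (1) and the definition of the homes, $r\le2\hat c$. By (3), $m:=\langle r,T\rangle\le4\langle c,T\rangle$.

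For $j\ge0$, let $m_j$ be the contribution to $m$ of the edges that are far when $\lambda=\Gamma^{-j}$. This is nondecreasing in $j$. Choose $j$ maximizing $(m_j+m/S)(1+\eta)^{-j}$, with $j=0$ if $m=0$. Then $(1+\eta)^j\le S+1$, so $\lambda=\Gamma^{-j-1}$ is an allowed threshold. With $m^*=m_j+m/S$, maximality gives
$$m_{j+i}-m_j\le((1+\eta)^i-1)\,m^*\le2^i\eta\,m^* .$$
An edge counted in $m_j$ has $\pi\le2r/\Gamma\le2\eta r$. An edge first counted in $m_{j+1}$ has $\pi\le2r$. An edge first counted in $m_{j+i}$, with $i\ge2$, is near and has
$$\pi\le\Gamma^{(2-i)(1/p-1)}\,r\le4^{2-i}r.$$
This is where $p<1$ is used. Edges with $r=0$ have $\pi=0$. Summing,
$$\langle\pi,T\rangle\le18\eta\,m^*\le18\eta\,\big(\langle r,H\rangle+m/S\big).\tag{7}$$

*Step 2: sampling errors.* If $y,y'$ are on opposite sides, Lemma 1 and (5) give $R(y,y')\le2\hat\rho(y,y')$. If they are on the same side, apply the triangle inequality for $R$ through the point that defines $\theta(y)$. In both cases, $R(y,y')\le2\hat\rho(y,y')+4\theta(y)/\lambda$. Since $\delta\le\lambda^2/8$, we get from (4)
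$$\delta R(y,y')\le\tfrac\lambda2\big(\hat\rho(y,y')+\theta(y)\big),\qquad\rho(y,y')\le2\hat\rho(y,y')+\theta(y).\tag{8}$$
Put $u(e)=c(e)-c(x,y_x)$ and $\hat u(e)=\hat c(e)-\hat c(x,y_x)\ge0$. On a far edge, (8) gives $\delta R(y_x,y)\le\lambda r$. Hence $u\ge-\lambda r$, and $c(e)+c(x,y_x)\ge\rho(y_x,y)\ge(1-\lambda)r$. It follows that
$$|u-\hat u|\le\pi\quad\text{and}\quad c\ge r/4\qquad\text{on far edges.}\tag{9}$$

*Step 3: repairing the rows.* Let $P=\langle\pi,T+T'\rangle$. The function $\theta$ is $\lambda$-Lipschitz for $\hat\rho$, also across the cut. Hence $\theta(y)\le\pi(e)$ on far edges and $\theta(y)\le2\theta_x$ on near edges. A near edge ends on the same side as its home.

We modify each row of $Q$ so that it has the mass of the same row of $Q'$. If it is too heavy, we scale it down. If it is too light, we add mass on $(x,y_x)$, which is then a near edge of zero penalty. Call the result $Q^\flat$.

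As $Q'_X-Q_X=H_X-H'_X$, we have $\sum_x\theta_x|Q'_X-Q_X|(x)\le P$. On near edges, $|u|\le3\theta_x$ by (1) and (8). Therefore
$$\langle c,Q^\flat-Q\rangle\le\sum_x(H_X-H'_X)(x)\,c(x,y_x)+3P.\tag{10}$$
Using $Q'_Y-Q_Y=H_Y-H'_Y$ as well,
$$\sum_y\theta(y)\,|Q^\flat_Y-Q'_Y|(y)\le2P+P=3P.\tag{11}$$

*Step 4: repairing the columns.* Glue $Q^\flat$ and $Q'$, and view each triple $(x,y,y')$ as an arc from $y$ to $y'$ with penalty $\pi(x,y)+\pi(x,y')$. This is a flow from $Q^\flat_Y$ to $Q'_Y$. Its total penalty is at most $P$, and no arc crosses the cut. Decompose it into cycles and into paths from $(Q^\flat_Y-Q'_Y)_+$ to $(Q'_Y-Q^\flat_Y)_+$.

Consider a path from $y_0$ to $y_1$, and let $P_0$ be the sum of the penalties of its arcs. Insert the home $y_x$ in the middle of each arc. Let $D$ be the largest $\hat\rho$-distance from $y_0$ to a point of the resulting chain. Along this chain, $\theta\le\bar\theta:=\theta(y_0)+\lambda D$. Each link has the length $r(e)$ of a near edge, and $r(e)^{1/p}\le\pi(e)\bar\theta^{1/p-1}$. By Lemma 4,
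$$D\le KP_0^{\,p}\,\bar\theta^{1-p}\le K\big(P_0+\theta(y_0)+\lambda D\big).$$
Since $\lambda\le1/(2K)$, we get $D\le2K(P_0+\theta(y_0))$. By (8), $\rho(y_0,y_1)\le5K(P_0+\theta(y_0))$.

For each path, move its mass in $Q^\flat$ directly from column $y_0$ to column $y_1$, without changing rows. The result $Q''$ has the required marginals on each side. By (1) and (11), these moves raise the $c$-cost by at most $5K(P+3P)$. With (10),
$$\langle c,Q''-Q\rangle\le\sum_x(H_X-H'_X)(x)\,c(x,y_x)+21KP.\tag{12}$$

*Step 5: conclusion.* We have
$$\begin{aligned}\langle c,H'+\alpha Q''-\alpha T\rangle&\le\alpha\langle u,H'-H\rangle-(\alpha-1)\langle c,H'\rangle+42KP\\&\le\alpha\langle\hat u,H'-H\rangle-\tfrac\varepsilon4\langle r,H'\rangle+K_1P\\&=\langle\chi,T'-T\rangle+2K_1\langle\pi,T\rangle-\tfrac\varepsilon4\langle r,H\rangle\\&\le\frac{\varepsilon m}{4S}\le\frac{\langle c,T\rangle}S .\end{aligned}$$
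The first line uses (12) and the second uses (9). The last line uses the optimality of $T'$, inequality (7) and $36K_1\eta=\varepsilon/4$. □

**Replacing $T$ in $S$ steps** Let $V_0=\alpha T$. Given $V_j$, apply Lemma 5 to it. Put $U_j=H'_j+\alpha Q''_j$ and $V_{j+1}=V_j+(U_j-\alpha T)/S$. The plan $T''_j=H'_j+Q''_j$ lies in $\Pi_{ab}$, so the condition $b\le(V_j)_Y\le2b$ is preserved.

With $c=\Lambda_{W+V_j}$ and $F_j=F_W(V_j)$,
$$F_{j+1}=F_j+\frac2S\langle c,U_j-\alpha T\rangle+\frac1{S^2}\,\mathcal E(U_j-\alpha T).$$
Lemma 5 gives $\langle c,T_j''\rangle\le3\langle c,T\rangle$, so $\mathcal E(T''_j)\le\mathcal E(T)+8\langle c,T\rangle$ by (2). Since $L\ge0$,
$$\mathcal E(U_j-\alpha T)\le4\mathcal E(T''_j)+4\mathcal E(T)\le8F_0+32\langle c,T\rangle .$$
Moreover $V_j\ge(1-j/S)T$, so $\langle c,T\rangle\le SF_j/(S-j)$. Hence
$$F_{j+1}\le\Big(1+\frac{34}{S(S-j)}\Big)F_j+\frac{8F_0}{S^2},\qquad\text{and so}\qquad F_S\le\Big(1+O\Big(\frac{\log S}S\Big)\Big)F_W(\alpha T).\tag{13}$$
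The final plan is $V:=V_S=\bar H+\alpha Q_1+\alpha Q_2$, where $Q_i\in\Pi_{a_ib_i}$ is the restriction of $\frac1S\sum_jQ''_j$ to side $i$.

**The two recursive calls** Let $\hat V'$ be a sample of $\alpha Q_2$ for $Q_1$. Let $\hat V''$ be a sample of $V$ for $Q_1$, with $b'=b$ in (5).

For $y,y'\in Y_1$ and $z\in Y_2$, Lemma 1 applies. The error (4) of $\hat V'$ is thus at most $\delta\rho^\circ(y,y')\le2\delta\rho_{\hat V''}(y,y')$. Glue $A_1$ and $Q_1$, and write $A_1-\alpha Q_1=(A_1-Q_1)-(\alpha-1)Q_1$. By (1) and (3),
$$\mathcal E(A_1-\alpha Q_1,\ \alpha Q_2-\hat V')\le2\delta\,\mathcal E(A_1+Q_1,\hat V'')+\delta\,\mathcal E(Q_1,V).$$
Let $W'=W+\bar H+\alpha Q_2$. The induction hypothesis for line 3(c), applied to $Q_1$, gives
$$\begin{aligned}F_{W'}(A_1)-F_{W'}(\alpha Q_1)&\le2\mathcal E(A_1-\alpha Q_1,\ \alpha Q_2-\hat V')-4\delta\,\mathcal E(A_1-\alpha Q_1,\hat V'')\\&\le12\delta\,\mathcal E(Q_1,\hat V'')+2\delta\,\mathcal E(Q_1,V)\ \le\ 26\delta F_S .\end{aligned}$$
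The left-hand side equals $F_W(\bar H+A_1+\alpha Q_2)-F_S$. The induction hypothesis for line 3(d), applied to $Q_2$, then gives
$$F_W(\bar H+A_1+A_2)\le F_W(\bar H+A_1+\alpha Q_2)\le(1+26\delta)F_S .$$
By (13) and the choice of $S$, this is at most $(1+\frac{\varepsilon}{2h})F_W(\alpha T)\le F_W(\alpha_kT)$. The algorithm tries these choices and returns its best candidate, which proves (6). □

### A.3: Proof of Theorem 2

Let $T^*$ be optimal, and put $c=\Lambda_{T^*}$, $\rho=\rho_b$ and $E^*=GW_1$. Let $T^*_B$ be $T^*$ with its rows rescaled to the marginal $a_B$. Let $O_B$ be an optimal transport plan from $a_B$ to $b_B$ for the cost $c$.

In the *ideal run*, every internal cell $B$ chooses a sample of $T^*$ for $O_B+T^*_B$, with $b'=b|_B$ in (5). At a leaf, $H_B$ denotes the forced plan. The notation below refers to this run.

**The ideal run is good** Let $T_k\in\Pi_{ab}$ be the sum of the plans $H_B$ at depths less than $k$ and of the plans $O_B$ at depth $k$. Put $P_k=\langle c,T_k\rangle$, so that $P_0\le E^*$. We show that $P_k=O(h)E^*$.

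Let $B$ be internal, of depth $k$, and let $\hat\rho$ be the pseudometric of its sample. For $y$ in a child $B_i$, put $\beta(y)=\min_{y''\notin B_i}\rho(y,y'')$. If $y''\notin B_i$ and $z\in Y$, the smallest cell containing $y,y'',z$ contains $B$, and its cut splits these three points. Hence $R(y,y'')\le\rho(y,y'')$. By (4) and the triangle inequality,
$$(1-\delta)\rho(y,y')\le\hat\rho(y,y')+2\delta\beta(y)\qquad(y\in B,\ y'\in Y).\tag{14}$$
For an edge $(x,y)$ frozen at $B$, (4) gives $c(x,y^B_x)\le c(x,y)+\delta\rho(y,y^B_x)$. By (1),
$$\rho(y,y_x^B)\le4c(x,y).\tag{15}$$
In particular $\beta(y)\le4c(x,y)$, both at depth $k$ and at all later depths.

Let $m_i$ be the $Y$-marginal of $T^*_{B_i}$. Gluing $T^*_{B_i}$ with the part of $T'_B$ passed to $B_i$ transports $m_i$ to $b_{B_i}$. After shortcutting paths, this transport has no larger $\hat\rho$-cost, and the mass that it moves arrives on $(b_{B_i}-m_i)_+$. Applying it to the columns of $T^*_{B_i}$ gives a competitor for $O_{B_i}$.

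We bound the cost of this competitor by (1) and (14). We bound the cost of $H_B$ in the same way, gluing it with $T^*$ and using (15). This yields
$$(1-\delta)\langle c,H_B+O_{B_1}+O_{B_2}\rangle\le\langle c,T^*_B\rangle+\langle\hat c_B,T'_B+T^*_B\rangle+8\delta\langle c,H_B\rangle+2\delta Z_B,\tag{16}$$
where $Z_B=\sum_i\sum_{y\in B_i}\beta(y)(b_{B_i}-m_i)_+(y)$. By the optimality of $T'_B$ and (3), the second term is at most $(1+\delta)\langle c,O_B+T^*_B\rangle$.

To bound $Z_B$, glue $T^*$ and $T_{k+1}$ into triples $(x,y,y')$. Fix $y\in B_i$. The triples whose second edge does not come from $O_{B_i}$ have mass $b(y)-m_i(y)\ge(b_{B_i}-m_i)_+(y)$. For such a triple, either $y'\notin B_i$, or $(x,y')$ was frozen at an ancestor of $B_i$. In both cases,
$$\beta(y)\le\rho(y,y')+4c(x,y')\le c(x,y)+5c(x,y').$$
So the numbers $Z_B$ at depth $k$ sum to at most $E^*+5P_{k+1}$. Summing (16) over this depth gives
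$$P_{k+1}-P_k\le3E^*+\delta P_k+19\delta P_{k+1}.$$
As $\delta=1/(40h)$, we get $P_k=O(h)E^*$ for all $k\le h+1$.

**Interactions across a cut** Let $A_1,A_2$ be any feasible plans for the children of $B$. Glue them with $T^*$ into triples $(x,y,y^*)$ and $(x',z,z^*)$, where $y\in B_1$ and $z\in B_2$. The difference $\big|\|y-z\|-\|y^*-z^*\|\big|$ is at most each of
$$|f_{yy^*}(z)|+|f_{zz^*}(y^*)|\qquad\text{and}\qquad|f_{zz^*}(y)|+|f_{yy^*}(z^*)| .$$
Use the first bound unless $y^*,z^*\in B_2$, and the second bound in that case. Then no term has its three points in a single child of $B$. Lemma 1 applies to each term, in the smallest cell $B'\supseteq B$ containing its three points. The argument of $f$ is always distributed according to a measure at most $b$. Therefore
$$2\mathcal E(A_1,A_2)\le\mathcal E(T^*_B)+4\sigma\int\sum_{B'\supseteq B,\ B'\ni y^*}\rho^\circ_{B'}(y,y^*),$$
where the integral is over the gluing of $A_1+A_2$. For $y^*\in B'$, (5) and (1) give $\rho^\circ_{B'}(y^{B'}_x,y^*)\le4\hat c_{B'}(x,y^*)$. Hence
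$$2\mathcal E(A_1,A_2)\le4\sigma\langle q_B,A_1+A_2\rangle+\kappa_B,\qquad\kappa_B=\mathcal E(T^*_B)+16\sigma\sum_{B'\supseteq B}\langle\hat c_{B'},T^*_B\rangle .$$

**Comparison with the ideal run** The call at $B$ tries the ideal sample. By the last inequality, its output has value at most $G_B(H_B)+G_{B_1}(A_1)+G_{B_2}(A_2)+\kappa_B$, where $A_1,A_2$ are the actual outputs of the children. Unrolling from the root,
$$\mathcal E(A)\le\mathcal E(T_{h+1})+4\sigma h\sum_B\int\rho^\circ_B(y,y^B_x)\,dI_B+\sum_B\kappa_B ,$$
where the sums are over internal cells and $I_B=\sum_{B'\subseteq B}H_{B'}$.

The first term is $O(h)E^*$ by (2). Gluing $I_B$ with $O_B$ bounds the integral by $\langle c,I_B+O_B\rangle+4\langle\hat c_B,O_B\rangle$. By (3), this sums to $O(h)E^*$ at each depth, and so does $\langle\hat c_B,T^*_B\rangle$. The total is $O(\sigma h^3)E^*=O(\log^4\Delta)E^*$. □

## Appendix B: Hard instances

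The notation of this appendix is independent of Appendix A, and $p\ge1$.

### B.1: General setup

Let $G$ be a nonnegative integer matrix with no zero row or column, and let $g$ be a $0/1$ vector indexed by its rows. The columns $v=1,\dots,n$ have sums $w_v$, and $m=\sum_vw_v$. Fix an offset $o\in\{0,\frac12\}$, an integer period $K\ge2$ and a weight $\Gamma\ge1$, with $K,\Gamma$ polynomial in $m$. We then take $D\ge3$, and after it a multiple $n_0$ of $K$, each polynomially large in the earlier parameters.

For each row $c$ and column $v$, the set $X$ contains $G_{cv}$ *rails*. A rail consists of $n_0$ points of mass $1/n_0$, labelled $(t,v)$ for $t=4cn_0+1,\dots,4cn_0+n_0$. The set $Y$ is built in the same way, except that in each row with $g_c=1$, one rail has all its labels $t$ increased by one. Put
$$u(t,v)=\big(Dv,\ \cos(2\pi t/K),\ \sin(2\pi t/K)\big).$$
The *shift* of an edge is $\tau=t(y)-t(x)$. For a coupling $T$ of these two measures, define
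$$J(T)=\int|\tau-o|^p\,dT+\Gamma\iint\big|\|u(x)-u(x')\|-\|u(y)-u(y')\|\big|^p\,dT\,dT .$$

**Lemma 6** *One can construct in polynomial time two weighted clouds in $\mathbb R^4$ (in $\mathbb R^3$ if $K=2$), of polynomial size and spread, and a number $\kappa$, such that $|\kappa\,GW_p-\min J|\le1$.*

*Proof* Multiply all masses by a small $\omega<1/(4m)$. Add to each cloud a *hub* at $(-Z,0,0,0)$, of mass $1-m\omega$. Define $\zeta$ by $\omega=2\Gamma(1-m\omega)\zeta^p$. Place the point $(t,v)$ at $(\xi,u(t,v))$, where $\xi>-Z$ makes its distance to the hub equal to $Z+\zeta(t+o)$ in $X$, and to $Z+\zeta t$ in $Y$. Then $|\xi|\le\zeta(t+1)+\|u\|^2/Z$.

Consider a plan that matches the two hubs entirely. If we neglect $\xi$ in the distances between rail points, its cost is exactly $(\omega^2/\Gamma)J$. Taking $1/\omega$ and $Z$ polynomially large makes the resulting error in $J$ at most $1/2$.

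All the losses in such a plan are bounded by a polynomial $Q$ that does not depend on $Z$. Suppose that another plan puts a total mass $\mu$ on edges between a hub and a rail point. Their interaction with the hub-to-hub edge costs at least $2\mu(1-2m\omega)Z^p\ge\mu Z^p$. Rematching this mass hub to hub and rail to rail removes this cost and adds at most $2\mu Q$. So for $Z>2Q$, optimal plans match the hubs.

Take $\kappa=\Gamma/\omega^2$. Finally, round the coordinates to a sufficiently fine grid of inverse polynomial mesh, and merge coinciding points. If $K=2$, the last coordinate is zero. □

**Lemma 7** *If $j\in\mathbb Z^n$ satisfies $Gj=g$ and $\|j\|_\infty\le m$, then $\min J\le\sum_vw_v|j_v-o|^p+1$.*

*Proof* In each rail, match $(t,v)$ to $(t+j_v,v)$, except for the first and last $m+1$ points of $X$. Since $Gj=g$, equally many points of $X$ and of $Y$ remain at the lower end of each row, and likewise at the upper end. Match them arbitrarily within each end.

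Two edges of the first kind have no distortion if they have the same $v$, and distortion at most $2/D$ otherwise. The remaining edges have total mass $O(m^2/n_0)$, shifts $O(m)$ and distortions $O(nD)$. Choosing $D$ and then $n_0$ large proves the claim. □

**Lemma 8** *Let $T$ be a coupling, and let $j\in\mathbb Z^n$ with $\|j\|_\infty\le K$. Call an edge irregular if $\tau\ne j_{v(x)}$. Then*
$$\|Gj-g\|_1\le\int_{\rm irregular}\big(|\tau|+|j_{v(x)}|\big)\,dT .$$

*Proof* Let $s_c$ be the sign of $(Gj-g)_c$. The gaps between the rows allow a $1$-Lipschitz function $\psi$ equal to $s_c(t-4cn_0)$ on the labels of each row $c$. The marginals of $T$ give
$$\int\big(\psi(t(y))-\psi(t(x))\big)\,dT=\sum_cs_cg_c,\qquad\int s_{c(x)}\,j_{v(x)}\,dT=\sum_cs_c(Gj)_c .$$
A regular edge stays in its row, so the two integrands agree on it. Subtracting gives the bound. □

### B.2: Proof of Theorem 3(i)

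We use the following result of Petrank (1994). There is $\varepsilon_0>0$ such that, given a family of triples on $r$ elements, each element lying in at least one and at most a constant number of triples, it is NP-hard to distinguish two cases:

- some subfamily is an exact cover;
- every disjoint subfamily misses at least $\varepsilon_0r$ elements.

Let $G$ be the incidence matrix and $g=\mathbf 1$, so that $m=O(r)$. Take $K=2$, $o=\frac12$ and $\Gamma=mn^2$. In the first case, Lemma 7 gives $\min J\le m/2+1$.

In the second case, $\|Gj-g\|_1\ge\varepsilon_0r/3$ for all $j\in\{0,1\}^n$. Indeed, deleting one triple for each excess cover leaves a disjoint family that misses at most $3\|Gj-g\|_1$ elements.

Suppose that $J(T)\le m$. Two edges leaving the same column $v$, with shifts $0$ and $1$, have distortion at least $1$. So one of these two shifts has mass at most $1/n$ in that column. Let $j_v$ be the other one. Every edge has $|\tau-\frac12|\ge\frac12$, and for $\tau\notin\{0,1\}$ we have $|\tau|+1\le3(|\tau-\frac12|-\frac12)$. By Lemma 8,
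$$\varepsilon_0r/3\le3\big(J(T)-m/2\big)+1 .$$
Thus $\min J\ge m/2+\Omega(m)$, and Lemma 6 concludes. □

### B.3: Proof of Theorem 3(ii)

Given $P\in\{0,1\}^{r\times n'}$ and a nonzero vector $s$ in its image modulo $2$, let $k^*$ be the least Hamming weight of a solution of $Pe\equiv s\pmod2$. Approximating $k^*$ within any constant is NP-hard. For each $\gamma>0$, approximating it within $2^{(\log n')^{1-\gamma}}$ is NP-hard under quasi-polynomial reductions (Arora et al., 1997, combined with Raz, 1998).

Let $q=r+2r\lceil n'^p\rceil+1$. Let $Gj=g$ be the system in the integer unknowns $j=(e,e',z)$ that consists of $Pe+2z=s$ and of $q$ copies of each equation $e_i+e_i'=0$. Take $o=0$ and $J_0=3qn'$. Choose an odd $K\ge21$ with $J_0(20/K)^{p-1}\le1/8$. It can be taken polynomial because $p>1$. Put $\Gamma=128J_0K^{2p+1}$. We claim that
$$qk^*\le\min J\le3qk^*,$$
which proves the theorem by Lemma 6. The upper bound is Lemma 7, applied to a $0/1$ solution $e$ of weight $k^*$.

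For the lower bound, let $J(T)\le J_0$. Call an edge *short* if $|\tau|\le K/20$, and *long* otherwise. By the choice of $K$, $\int_{\rm long}|\tau|\,dT\le1/8$. In particular, the long edges have mass at most $1/8$.

Say that two short edges leaving $(t,v)$ and $(t',v)$ *conflict* if their shifts differ and $2(t-t')$ is at distance more than $K/10$ from $K\mathbb Z$. In that case, $t(y)-t(y')\not\equiv\pm(t-t')\pmod K$. Distinct chord lengths of the regular $K$-gon differ by at least $K^{-2}$, and points of distinct columns are at distance at least $3$. So a conflict has distortion at least $K^{-2}$. The conflicting ordered pairs therefore have total mass at most $J_0K^{2p}/\Gamma=1/(128K)$.

Fix a column $v$. For a given $t$, the condition on $2(t-t')$ fails for at most a quarter of its points. Hence, given two short edges with different shifts, a mass at least $w_v/4$ of edges conflicts with one of them. By double counting, the pairs of short edges with different shifts have at most $8$ times the mass of the conflicting pairs of the column.

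Let $j_v$ be the short shift of largest mass in column $v$. The short edges of each column have mass at least $1/2$. So the short irregular edges of all columns have total mass at most $16/(128K)$. Lemma 8 now gives
$$\|Gj-g\|_1\le\frac28+\frac K{10}\cdot\frac1{8K}<1,$$
so $Gj=g$. Then $Pe\equiv s\pmod 2$, and $e$ and $e'$ each have at least $k^*$ nonzero entries. At least half of the mass of each column is regular, and therefore
$$J(T)\ge\frac12\sum_vw_v|j_v|^p\ge qk^*.\qquad\square$$
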